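\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of Age Additivity in Cache-Updating Trees With Non-Arithmetic Renewal Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider age of information in a tree of caches whose links are updated by independent renewal processes, with non-arithmetic inter-update times of finite second moment. Kaswan and Ulukus proved that the expected age at a node converges to a sum with one term for each link between the source and that node. We give a shorter proof under the same assumptions. The time of the latest update on a link tends to infinity with probability one, so bounded convergence passes the limiting expected age from each node to its child. This removes both the decomposition into nested recurrence times and the composition lemma of the original proof. As in that proof, the only input from renewal theory is the classical formula for one link.
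\end{abstract}

\section{Introduction}\label{sect:intro}
Users of time-varying data are often served through a chain of caches, each of which copies its predecessor from time to time. The staleness that builds up along the chain is measured by the age of information: a node whose packet at time $t$ was generated at time $u(t)$ has age $t-u(t)$.

This note concerns the long-term expected age when the caches form a tree rooted at the source and the links carry independent ordinary renewal processes. For a user attached directly to the source, the age is the time $A(t)$ since the last update, and the answer is classical. Suppose that the inter-update time $Y$ has $\E[Y^2]<\infty$ and is non-arithmetic, i.e., is not concentrated on the multiples of any $d>0$. Then
\begin{align}\label{eqn:onehop}
\lim_{t\to\infty}\E[A(t)]=\frac{\E[Y^2]}{2\E[Y]}.
\end{align}
With a second link, an update no longer resets the user's age to zero. The user inherits the age of the intermediate cache, which depends on the past, and so the renewal argument behind (\ref{eqn:onehop}) does not apply to the user's age directly.

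The closest earlier works are the following. For memoryless links, additive age formulas appear in \cite{talak17,yates18,buyukates22}. Yates \cite[Thm.~6]{yates20} shows that sampling a stationary age process with an equilibrium renewal process adds an independent renewal age to it in distribution, and applies this node by node along a line. That result assumes stationarity, and does not give convergence for a network started at time $0$. Kaswan and Ulukus \cite{kaswan23} prove the convergence of the expected age, which is the theorem considered here. They expand the age into nested backward recurrence times, and find the limiting mean of each through a lemma on the composition of two stochastic processes. They use the same expansion and lemma for version age in \cite{kaswan23version}. Their later journal article on non-Poisson updating is \cite{kaswan25}; we have not seen its text, and our comparison is with the proof in \cite{kaswan23,kaswan23version}. For rings with renewal updates, \cite{srivastava26} studies the order of growth of version age.

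In this note, we prove the theorem of \cite{kaswan23} by an induction of a few lines. We proceed node by node, as in \cite{yates20}, and take the one-step age recursion and the conditioning step from \cite{kaswan23}. The simplification lies in how the limit is taken. A node holds what its parent held at the latest update time. That time tends to infinity along sample paths, and therefore no estimate of its distance from $t$ is needed.

\section{Model and Notation}\label{sect:model}
Fix a node of the tree, and label the path to it as $0,1,\ldots,n$, where $0$ is the source. We refer to $(k-1,k)$ as link $k$. Its inter-update times are i.i.d.\ copies of a positive, finite random variable $Y^{(k)}$, and their partial sums are $0=T^{(k)}_0<T^{(k)}_1<\cdots$. Different links are independent. With probability one, $T^{(k)}_m\to\infty$ as $m\to\infty$, so we can define the latest update time and the backward recurrence time,
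\begin{align}
L_k(t)&=\max\big\{T^{(k)}_m: T^{(k)}_m\leq t\big\},\\
A_k(t)&=t-L_k(t).
\end{align}
For every $m$, we have $L_k(t)\geq T^{(k)}_m$ once $t\geq T^{(k)}_m$. Hence,
\begin{align}\label{eqn:diverge}
\lim_{t\to\infty}L_k(t)=\infty \quad\text{with probability one.}
\end{align}

Let $X_k(t)$ be the age at node $k$. The source is always fresh, $X_0(t)=0$, and all ages start at zero, so that $0\leq X_k(t)\leq t$. Node $k$ receives packets only from node $k-1$, and is therefore never fresher than that node. Thus, at time $t$ it holds the packet that node $k-1$ held at time $L_k(t)$, i.e.,
\begin{align}\label{eqn:recursion}
X_k(t)=A_k(t)+X_{k-1}(L_k(t)).
\end{align}
This is the recursion \cite[Eqn.~(24)]{kaswan23}, in which simultaneous updates take effect in order of distance from the source. It shows that $X_k(t)$ is a jointly measurable function of $t$ and of the update times on links $1,\ldots,k$ alone.

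\section{Age in Tree Networks}\label{sect:tree}

\subsection{One-Hop Network}
Formula (\ref{eqn:onehop}) is a textbook result, which \cite{kaswan23} quotes without proof. A reader who accepts it may go directly to Section~\ref{sect:multihop}. For completeness, we derive it from the key renewal theorem \cite[Sec.~XI.1]{feller71}, omitting the link index. That theorem states that if $Y$ is non-arithmetic with finite mean, and $z:[0,\infty)\to[0,\infty)$ is non-increasing and integrable, then
\begin{align}\label{eqn:krt}
\lim_{t\to\infty}\sum_{m\geq0}\E\big[z(t-T_m)\chi_{\{T_m\leq t\}}\big]=\frac{\int_0^\infty z(x)\,dx}{\E[Y]},
\end{align}
where $\chi$ denotes an indicator.

\begin{lemma}[classical]\label{lem:onehop}
If $Y$ is non-arithmetic and $\E[Y^2]<\infty$, then (\ref{eqn:onehop}) holds.
\end{lemma}

\begin{Proof}
We have $A(t)=t-T_m$ on the event $T_m\leq t<T_{m+1}$, and $T_{m+1}-T_m$ is independent of $T_m$. Hence, $\E[A(t)]$ equals the sum in (\ref{eqn:krt}) with
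\begin{align*}
z(x)=x\,\mathbb{P}(Y>x)=\E\big[Y\chi_{\{Y>x\}}\big]-\E\big[(Y-x)^+\big].
\end{align*}
The last two expectations are non-negative and non-increasing in $x$, with integrals $\E[Y^2]$ and $\E[Y^2]/2$. Applying (\ref{eqn:krt}) to each and subtracting gives (\ref{eqn:onehop}).
\end{Proof}

\subsection{Multi-Hop Network}\label{sect:multihop}
We now prove the main result of Kaswan and Ulukus \cite[Eqn.~(30)]{kaswan23}.

\begin{theorem}\label{thm:main}
Let links $1,\ldots,n$ carry independent renewal processes whose inter-update times $Y^{(k)}$ are non-arithmetic with finite second moments. Then
\begin{align}\label{eqn:main}
\lim_{t\to\infty}\E[X_n(t)]=\sum_{k=1}^n c_k,\qquad c_k=\frac{\E\big[(Y^{(k)})^2\big]}{2\E\big[Y^{(k)}\big]}.
\end{align}
\end{theorem}

\begin{Proof}
Write $\mu_k(t)=\E[X_k(t)]$. We use induction on $n$, starting from $\mu_0=0$. Suppose that $\mu_{n-1}(t)\to\ell=\sum_{k<n}c_k$. Since $\mu_{n-1}$ has a finite limit and $0\leq\mu_{n-1}(t)\leq t$, it is bounded on $[0,\infty)$.

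The time $L_n(t)$ depends only on link $n$, so it is independent of the process $X_{n-1}$. Conditioning on $L_n(t)$ in (\ref{eqn:recursion}) gives
\begin{align}\label{eqn:mean}
\mu_n(t)=\E[A_n(t)]+\E\big[\mu_{n-1}(L_n(t))\big].
\end{align}
The first term tends to $c_n$ by (\ref{eqn:onehop}). By (\ref{eqn:diverge}), $\mu_{n-1}(L_n(t))\to\ell$ with probability one, so the second term tends to $\ell$ by bounded convergence. Thus, $\mu_n(t)\to\ell+c_n$.
\end{Proof}

The node was arbitrary, so this covers the whole tree. The limit does not depend on the order of the links. For fixed means, it grows linearly with each link's variance, because $c_k=\E[Y^{(k)}]/2+\mathrm{var}[Y^{(k)}]/(2\E[Y^{(k)}])$.

It is useful to see which steps of \cite{kaswan23} have been removed. There, (\ref{eqn:recursion}) is unrolled into $n$ nested time segments. Each later segment is a recurrence time evaluated at $t-S(t)$, where $S(t)$ is the sum of the earlier ones. Lemma~1 of \cite{kaswan23} then controls $S(t)$ through its mean, using Markov's inequality, a split at $S(t)=\sqrt{t}$, and bounds on three error terms. Above, the recursion is used for one step only, and (\ref{eqn:diverge}) makes these estimates unnecessary. What we retain are the conditioning and the observation on boundedness, which correspond to \cite[Eqns.~(13) and (20)]{kaswan23}.

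Since (\ref{eqn:diverge}) holds for every inter-update distribution, the limit of the second term in (\ref{eqn:mean}) uses the distributional assumptions only on links $1,\ldots,n-1$. Under those assumptions,
\begin{align}\label{eqn:lastlink}
\lim_{t\to\infty}\big(\E[X_n(t)]-\E[A_n(t)]\big)=\sum_{k=1}^{n-1}c_k
\end{align}
even if the last link is arithmetic or has infinite mean.

\section{Numerical Examples}\label{sect:examples}
The following calculations illustrate the result and play no part in its proof.

First, take three links whose inter-update times are Rayleigh$(1)$, $\chi^2(1)$ and Beta$(2,3)$. In any order, (\ref{eqn:main}) gives $\sqrt{2/\pi}+3/2+1/4\approx2.5479$. The simulations of the six orders in \cite[Table~II]{kaswan23} range from $2.5449$ to $2.5495$.

Next, append a fourth link that updates with constant period $d$, so that $A_4(t)=t \bmod d$. By (\ref{eqn:lastlink}), $\E[X_4(t)]$ approaches the sawtooth $c_1+c_2+c_3+(t\bmod d)$. It has no limit, but its long-term time average is approximately $2.5479+d/2$.

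Finally, let all $n$ links have the same constant period $d$. Then (\ref{eqn:recursion}) gives $X_n(t)=t\bmod d$, whose time average is $d/2$, whereas $\sum_k c_k=nd/2$. Hence, for $n\geq2$, the non-arithmetic assumption cannot be dropped altogether, even if the limit in (\ref{eqn:main}) is replaced by a time average.

\end{document}
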